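\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Alternating Proximity Mapping Method for Semialgebraic\\ Bilinearly Coupled Problems with a Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

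\begin{abstract}
We study what the alternating proximity mapping method, which contains the Chambolle--Pock algorithm, computes when there is no saddle-point and strong duality may fail. We consider $f(x,y)=\innp{Kx,y}+g(x)-h(y)$ in finite dimensions, with $g$ and $h$ proper, convex, lower semicontinuous and semialgebraic. The step sizes are $\tau_k\sim\tau k^{-a}$ and $\sigma_k\sim\sigma k^{a}$, where $|a|<1$ and $\tau\sigma\norm{K}^2<1$, and the parameters satisfy summability conditions.

Except at finitely many rational exponents $a$, the means of the values $f(x^k,y^k)$ converge in $[-\infty,+\infty]$. Their limit is a step function of $a$ that rises from the dual optimal value to the primal one. At an exponent where the jump is finite, the limit sweeps out the jump as the ratio of the step sizes varies. For the Chambolle--Pock algorithm with constant steps on a primal and dual feasible problem, the values $f(x^k,y^k)$ themselves converge, and we identify their limit.

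For $a$ close to $1$, the method computes the primal optimal value without any constraint qualification, and the averaged primal iterates converge to a primal solution whenever one exists. For a semidefinite program that has an optimal solution and singularity degree $s$, every $a\in(1-2^{-s},1)$ suffices. Without semialgebraicity, no fixed choice of parameter sequences always yields the primal value.
\end{abstract}

\section{Introduction}

Let $\mathcal H_1$ and $\mathcal H_2$ be finite-dimensional real Hilbert spaces and let $K:\mathcal H_1\to\mathcal H_2$ be linear. Let $g:\mathcal H_1\to\R\cup\{+\infty\}$ and $h:\mathcal H_2\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with domains $X$ and $Y$. Constraints are regarded as part of $g$ and $h$. We study
\begin{equation}\label{eq:f}
(\forall (x,y)\in X\times Y)\quad f(x,y)=\innp{Kx,y}+g(x)-h(y)
\end{equation}
and its \emph{primal} and \emph{dual values}
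\[
p^*:=\inf_{x\in X}\sup_{y\in Y}f(x,y),\qquad d^*:=\sup_{y\in Y}\inf_{x\in X}f(x,y).
\]
We have $-\infty\le d^*\le p^*\le+\infty$, and there is a \emph{duality gap} if $d^*<p^*$. A \emph{primal solution} is a point $x\in X$ with $\sup_{y\in Y}f(x,y)=p^*\in\R$. We do not assume that $f$ has a saddle-point or that $d^*=p^*$.

A set is \emph{semialgebraic} if it is a finite union of sets described by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph over its domain is. \emph{Except in Section~\ref{sec:wild}, $g$ and $h$ are semialgebraic.} This covers all linear, second-order cone and semidefinite programs.

We write $\Prox_g(x):=\operatorname{argmin}_{x'}\{g(x')+\frac12\norm{x'-x}^2\}$, and $\iota_F$ is the indicator function of a set $F$. The letter $C$ denotes a constant that may change from line to line. For the iterates $z^k=(x^k,y^k)$ of the method \eqref{eq:alg} below, we set
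\[
f_k:=f(x^k,y^k),\qquad \bar f_n:=\frac1n\sum_{k=1}^n f_k,\qquad (\hat x_n,\hat y_n):=\frac1n\sum_{k=1}^n(x^k,y^k).
\]

\subsection{Related work}

Ouyang \cite{Ouyang} introduced the alternating proximity mapping method, which extends the algorithm of Chambolle and Pock \cite{CP} to general sequences of step sizes and extrapolation parameters. A main result of \cite{Ouyang} is that $f(\hat x_n,\hat y_n)$ converges to the value of \eqref{eq:f} when a saddle-point exists. Later work treats strongly convex problems \cite{Ouyang2} and larger ranges of constant parameters \cite{BUG,Upadhyaya}, again with a saddle-point.

Without a saddle-point, Pazy's theorem \cite{Pazy} gives the limit of $z^k/k$ for nonexpansive iterations. It underlies the infeasibility tests in \cite{ADLL,BGSB,LRY}. Ryu, Liu and Yin \cite{RLY} proved that Douglas--Rachford splitting finds the optimal value in an averaged sense as long as strong duality holds. They conjectured, with supporting examples and experiments, that its objective values are wrong otherwise. Conic programs with a gap are usually handled by facial reduction \cite{BW}, which requires solving a sequence of auxiliary problems; see \cite{LMT}.

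The closest work is that of Tsuchiya, Louren\c co, Muramatsu and Okuno \cite{TLMO}. They perturb a primal-dual pair of semidefinite programs by two multiples of the identity. When these tend to zero in a fixed ratio, the optimal value tends to a point of the gap that depends monotonically on the ratio. They relate this point to the output of infeasible interior-point methods. The idea that a ratio of two regularization parameters selects a point of the gap is theirs.

\subsection{Comparison with related work}

Two features of \cite{Ouyang} lead to our question. It studies function values, which remain meaningful when no saddle-point exists, and it lets the parameters vary with $k$. We ask where the values go when there is a gap, and whether varying parameters can achieve something that constant ones cannot.

Our parameters satisfy Assumption~\ref{ass}. The model case is $\tau_k=\tau(k+1)^{-a}$, $\sigma_k=\sigma(k+1)^a$, $\alpha_k=1$, $\beta_k=0$, with $|a|<1$ and $\tau\sigma\norm K^2<1$. For semialgebraic $g$ and $h$ we prove the following.
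\begin{itemize}
\item There are finitely many critical exponents and levels $d^*=c_0<\dots<c_J=p^*$. Between consecutive critical exponents, $\bar f_n$ converges to the corresponding level. At a critical exponent between two finite levels, the limit runs through the open interval between them as $\sigma/\tau$ varies with $\tau\sigma$ fixed (Theorem~\ref{thm:main}). In contrast to \cite{TLMO}, the problem need not be a semidefinite program and the method is a first-order one. When $d^*$ and $p^*$ are finite, every point of $[d^*,p^*]$ is reached.

\item For constant parameters and finite $d^*$ and $p^*$, the last-iterate values $f(x^k,y^k)$ converge to a function of $\sigma/\tau$, and $z^k/\sqrt k$ converges (Theorem~\ref{thm:last}). Pazy's limit is zero in this case, so this is the next term of the asymptotics. Our values are those of $f$, and not the objective values in the conjecture of \cite{RLY}.

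\item For $a$ close to $1$, we have $\bar f_n\to p^*$, even when $p^*=\pm\infty$, and $\hat x_n$ converges to a primal solution if there is one (Theorem~\ref{thm:close}). One exponent serves all semidefinite programs of a given size (Corollary~\ref{cor:sdp}). The problem is not modified, and no auxiliary problem is solved. The parameters in the convergence theorems of \cite{Ouyang} have $a=0$ and can miss $p^*$ (Example~\ref{ex}).
\end{itemize}

The proof compares the iterates with a curve of regularized saddle-points. Comparing an iteration with a semialgebraic curve of discounted problems is an idea of Bewley and Kohlberg \cite{BK} from the theory of stochastic games. Our energy function is taken from the proof of \cite[Theorem~1]{CP}.

\subsection{Outline}

Section~\ref{sec:pre} analyses the regularized problems. Section~\ref{sec:alg} states the method and shows that it follows their saddle-points. The convergence theorems are in Section~\ref{sec:conv}. Section~\ref{sec:ex} treats semidefinite programs, an explicit example, and problems that are not semialgebraic. Section~\ref{sec:end} lists what remains open.

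\section{Preliminaries}\label{sec:pre}

By the Tarski--Seidenberg theorem, a set defined from semialgebraic sets by quantifiers over real variables is semialgebraic \cite{BCR}. We also need the following.

\begin{fact}\label{fact:asy}
Let $\psi:(0,\infty)^2\to\R$ be semialgebraic, let $|a|<1$ and $c,c'>0$, and put $\phi(t):=\psi(ct^{1-a},c't^{1+a})$.
\begin{enumerate}
\item For large $t$, $\phi$ is continuously differentiable. Either it vanishes for large $t$, or $\phi(t)\sim\gamma t^{\lambda}$ for some $\gamma\ne0$ and $\lambda\in\R$.
\item If $\phi(t)=O(t^\mu)$, then there is $\bar\phi\in\R$ such that
\[
\phi(t)=t^\mu(\bar\phi+o(1)),\qquad \phi'(t)=t^{\mu-1}(\mu\bar\phi+o(1)).
\]
If $a=0$, both terms $o(1)$ are $O(t^{-\delta})$ for some $\delta>0$.
\end{enumerate}
\end{fact}

\begin{proof}
The real field with all power functions is a polynomially bounded o-minimal structure \cite{Miller}, and (i) holds for every function definable in such a structure \cite{DM}. Hence $t^{-\mu}\phi$ and $t(t^{-\mu}\phi)'$ have limits in $[-\infty,+\infty]$. The first limit is finite, which forces the second to be zero. For $a=0$, use the Puiseux expansion of $\phi$ at infinity.
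\end{proof}

For $T,S>0$, the function
\[
f_{T,S}(x,y):=f(x,y)+\frac{\norm x^2}{4T}-\frac{\norm y^2}{4S}
\]
has a unique saddle-point $(u,w)=(u,w)(T,S)$, because its saddle operator is maximally and strongly monotone \cite{BC}. We define the following semialgebraic functions of $(T,S)$:
\[
V:=f_{T,S}(u,w),\qquad A:=\frac{\norm u^2}{4T},\qquad B:=\frac{\norm w^2}{4S},\qquad L:=f(u,w)=V-A+B.
\]
The optimality conditions say that, for all $(x,y)\in X\times Y$,
\begin{equation}\label{eq:opt}
f(x,w)\ge L-\frac{\innp{u,x-u}}{2T},\qquad f(u,y)\le L+\frac{\innp{w,y-w}}{2S}.
\end{equation}

\begin{lemma}\label{lem:V}
The regularized problems have the following properties.
\begin{enumerate}
\item The map $(u,w)$ is continuous. If $T$ and $S$ change by bounded factors, then $A+B$ changes by at most a bounded factor.
\item The function $V$ is continuously differentiable, with $T\partial_TV=-A$ and $S\partial_SV=B$. Moreover, $\norm u$ is nondecreasing in $T$, and $\norm w$ is nondecreasing in $S$.
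\item For $c\ge1$,
\[
V(cT,S)\le V(T,S)-(1-\tfrac1c)A(T,S),\qquad V(T,cS)\ge V(T,S)+(1-\tfrac1c)B(T,S).
\]
\item $\lim_{T\to\infty}\lim_{S\to\infty}V=p^*$ and $\lim_{S\to\infty}\lim_{T\to\infty}V=d^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes refer to a second pair $(T',S')$.

(i): Use \eqref{eq:opt} at $(x,y)=(u',w')$, use its primed version at $(u,w)$, and add. This gives
\[
\innp{u/T-u'/T',u-u'}+\innp{w/S-w'/S',w-w'}\le0.
\]
Write $u/T-u'/T'=(u-u')/T'+(1/T-1/T')u$, and likewise for $w$. The Cauchy--Schwarz inequality yields
\[
\Big(\frac{\norm{u-u'}^2}{T'}+\frac{\norm{w-w'}^2}{S'}\Big)^{1/2}\le 2\frac{|T-T'|}{\sqrt{TT'}}\sqrt A+2\frac{|S-S'|}{\sqrt{SS'}}\sqrt B .
\]
Both claims follow.

(ii) and (iii): Since $V'\le f_{T',S'}(u,w')$ and $f_{T,S}(u,w')\le V$,
\[
V'-V\le\Big(\frac1{T'}-\frac1T\Big)\frac{\norm u^2}4-\Big(\frac1{S'}-\frac1S\Big)\frac{\norm{w'}^2}4 .
\]
Exchanging the two pairs gives the reverse inequality with $(u',w)$ in place of $(u,w')$. Together with (i), these two bounds give the derivatives. Taking $S'=S$ or $T'=T$ in them gives the monotonicity statements and (iii).

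(iv): By (ii), $V$ is nondecreasing in $S$. Hence
\[
\lim_{S\to\infty}V=\sup_{y\in Y}\inf_{x\in X}\Big(f(x,y)+\frac{\norm x^2}{4T}\Big)=\inf_{x\in X}\sup_{y\in Y}\Big(f(x,y)+\frac{\norm x^2}{4T}\Big).
\]
The second equality is Fenchel duality \cite[Corollary~31.2.1]{Rock}, which applies because the conjugate of $g+\norm\cdot^2/(4T)$ is finite everywhere. The right-hand side decreases to $p^*$ as $T\to\infty$. The other limit is symmetric.
\end{proof}

For $|a|<1$ and $\rho>0$, put
\[
\kappa(a):=\frac{1+a}{1-a},\qquad v(a,\rho):=\lim_{T\to\infty}V\big(T,\rho T^{\kappa(a)}\big)\in[-\infty,+\infty].
\]
The curves $S=\rho T^{\kappa(a)}$ are those of Fact~\ref{fact:asy}, so the limit exists. Since $V$ is nondecreasing in $S$, the function $v$ is nondecreasing for the lexicographic order on $(a,\rho)$.

\begin{proposition}\label{prop:levels}
There are an integer $J\ge0$, rational numbers $-1=a_0<a_1<\dots<a_{J+1}=1$, and levels $d^*=c_0<\dots<c_J=p^*$ in $[-\infty,+\infty]$ with the following properties.
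\begin{enumerate}
\item If $a_j<a<a_{j+1}$, then $v(a,\rho)=c_j$ for every $\rho>0$.
\item For $1\le j\le J$, $v(a_j,\rho)$ tends to $c_{j-1}$ as $\rho\to0$ and to $c_j$ as $\rho\to\infty$.
\item If $(g,h,K)$ ranges over a semialgebraic family, then only finitely many numbers occur among the $a_j$.
\end{enumerate}
We call $a_1,\dots,a_J$ the \emph{critical exponents}.
\end{proposition}

\begin{proof}
The graph of $V$ is described by sign conditions on finitely many polynomials, and it has empty interior. At each of its points, therefore, one of those polynomials that are not identically zero must vanish. Taking their product, we obtain
\begin{equation}\label{eq:poly}
\sum_{(i,l)\in I}\pi_{il}\big(V(T,S)\big)\,T^iS^l=0,
\end{equation}
where $I$ is finite and nonempty and each $\pi_{il}$ is a nonzero polynomial. Let $\Lambda$ be the finite set consisting of $\pm\infty$ and all real roots of the $\pi_{il}$. Let $\kappa_1<\dots<\kappa_M$ consist of $1$ and all positive ratios $(i-i')/(l'-l)$ with $(i,l),(i',l')\in I$ and $l\ne l'$. For $R\ge1$ and $0\le j\le M$, put
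\[
\Omega_j(R):=\big\{(T,S):\ T,S\ge R,\ \ RT^{\kappa_j}\le S\le T^{\kappa_{j+1}}/R\big\},
\]
where the conditions involving $\kappa_0$ and $\kappa_{M+1}$ are omitted. These sets are nonempty and decrease as $R$ grows. They are convex in the coordinates $(\log T,\log S)$, hence connected.

Let $(T_n,S_n)\in\Omega_j(R_n)$ with $R_n\to\infty$. The ratio of any two distinct monomials in \eqref{eq:poly} tends to $0$ or $\infty$ along this sequence, so one monomial dominates all the others. After division by it, \eqref{eq:poly} shows that every cluster point of $V(T_n,S_n)$ belongs to $\Lambda$. Thus the connected sets $V(\Omega_j(R))$ eventually lie in any given neighborhood of $\Lambda$ in $[-\infty,+\infty]$. Since they are nested, they converge to a single point $\tilde c_j\in\Lambda$ as $R\to\infty$.

For fixed $T\ge R$, the set $\Omega_M(R)$ contains $(T,S)$ for all large $S$. Hence $\tilde c_M=p^*$ by Lemma~\ref{lem:V}(iv), and similarly $\tilde c_0=d^*$. Read $\kappa_0$ as $0$ and $\kappa_{M+1}$ as $\infty$. If $\kappa_j<\kappa<\kappa_{j+1}$, the curve $S=\rho T^\kappa$ eventually lies in every $\Omega_j(R)$, so $V\to\tilde c_j$ along it. The curve $S=\rho T^{\kappa_j}$ eventually lies in $\Omega_j(\rho)$ if $\rho\ge1$, and in $\Omega_{j-1}(1/\rho)$ if $\rho\le1$.

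Now discard each $\kappa_j$ with $\tilde c_{j-1}=\tilde c_j$. By monotonicity, $v$ equals this common level there. The remaining $\kappa_j$ give exponents $(\kappa_j-1)/(\kappa_j+1)$ that satisfy (i) and (ii).

For (iii), describe the graph of $V$ jointly in $(T,S)$ and the parameter of the family. This bounds the degree of \eqref{eq:poly} uniformly, so only finitely many ratios can occur.
\end{proof}

\begin{proposition}\label{prop:jump}
Let $1\le j\le J$, suppose that $c_{j-1}$ and $c_j$ are finite, and put $\kappa:=\kappa(a_j)$. Then $v(a_j,\cdot)$ is continuously differentiable, and $\varphi(\rho):=\rho\,\partial_\rho v(a_j,\rho)$ is positive. Along the curve $S=\rho T^\kappa$,
\[
A\to\kappa\varphi(\rho),\qquad B\to\varphi(\rho),\qquad L\to\ell_j(\rho):=v(a_j,\rho)+(1-\kappa)\varphi(\rho).
\]
The function $\ell_j$ is an increasing homeomorphism from $(0,\infty)$ onto $(c_{j-1},c_j)$.
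\end{proposition}

\begin{proof}
Write $v(\rho)$ for $v(a_j,\rho)\in[c_{j-1},c_j]$. By Lemma~\ref{lem:V}(iii), $A$ and $B$ are bounded for large $T$ along each curve, and by Lemma~\ref{lem:V}(i) the bound is locally uniform in $\rho$. They converge by Fact~\ref{fact:asy}. Define $\varphi(\rho)$ for now as the limit of $B$. Along the curve, $T\frac{d}{dT}V=\kappa B-A$. Since $V$ has a finite limit, $A\to\kappa\varphi(\rho)$. This gives the limit of $L$. Lemma~\ref{lem:V}(ii) and dominated convergence give
\begin{equation}\label{eq:int}
v(\rho')-v(\rho)=\int_\rho^{\rho'}\varphi(r)\,\frac{dr}r .
\end{equation}

For fixed $T$, the quantity $\norm w^2=4\rho T^\kappa B$ is nondecreasing in $\rho$. For fixed $S$, the quantity $\norm u^2=4(S/\rho)^{1/\kappa}A$ is nonincreasing in $\rho$. In the limit, $\rho\varphi(\rho)$ is nondecreasing and $\rho^{-1/\kappa}\varphi(\rho)$ is nonincreasing. So $\varphi$ is either identically zero or everywhere positive, and the first case is excluded by $c_{j-1}<c_j$. It also follows that $\varphi$ is locally Lipschitz, with $-\varphi\le\rho\varphi'\le\varphi/\kappa$ almost everywhere. Hence $\rho v'=\varphi$ and, almost everywhere,
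\[
\rho\ell_j'=\varphi+(1-\kappa)\rho\varphi'\ge\min\{\kappa,1/\kappa\}\,\varphi>0 .
\]
Finally, \eqref{eq:int} and the monotonicity of $\rho\varphi$ give $\varphi(\rho)\le2(v(2\rho)-v(\rho))$. This tends to zero as $\rho\to0$ and as $\rho\to\infty$. Thus $\ell_j$ has the same limits as $v$ at both ends.
\end{proof}

\section{Alternating proximity mapping method}\label{sec:alg}

\subsection{Algorithm}

Let $(x^0,y^0)\in\mathcal H_1\times\mathcal H_2$ and $\bar x^0=x^{-1}=x^0$. For the function \eqref{eq:f}, the method of \cite{Ouyang} is
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k+1}&=\Prox_{\sigma_kh}(y^k+\sigma_kK\bar x^k),&\qquad \bar y^{k+1}&=y^{k+1}+\beta_k(y^{k+1}-y^k),\\
x^{k+1}&=\Prox_{\tau_kg}(x^k-\tau_kK^*\bar y^{k+1}),& \bar x^{k+1}&=x^{k+1}+\alpha_k(x^{k+1}-x^k),
\end{aligned}
\end{equation}
where $\tau_k,\sigma_k>0$ and $\alpha_k,\beta_k\ge0$. We set $\alpha_{-1}:=1$. The next assumption is in force everywhere except in Section~\ref{sec:wild}.

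\begin{assumption}\label{ass}
For some $a\in(-1,1)$, the sequences $((k+1)^a\tau_k)$ and $((k+1)^{-a}\sigma_k)$ have bounded variation and positive limits $\tau$ and $\sigma$, with $\tau\sigma\norm K^2<1$. Moreover, $\sum_k\big((1-\alpha_k)^2+\beta_k^2\big)<\infty$.
\end{assumption}

If $K\neq0$, the parameters of \cite[Theorem~4.1]{Ouyang} satisfy this assumption with $a=0$. Indeed, the step sizes there are nondecreasing with limits below $1/(2\norm K)$, and the two series telescope. By \emph{constant parameters} we mean $\tau_k\equiv\tau$, $\sigma_k\equiv\sigma$, $\alpha_k\equiv1$ and $\beta_k\equiv0$, which is the algorithm of \cite{CP}.

For any sequence $e=(e^k)$ with $e^k=(\xi^k,\eta^k)\in\mathcal H_1\times\mathcal H_2$, write $\Delta e^k:=e^k-e^{k-1}$. Define $D^ke=(D_1^ke,D_2^ke)$, which is linear in $e$, by
\[
D_1^{k+1}e:=\frac{\Delta\xi^{k+1}}{\tau_k}+\beta_kK^*\Delta\eta^{k+1},\qquad
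D_2^{k+1}e:=\frac{\Delta\eta^{k+1}}{\sigma_k}+K(\Delta\xi^{k+1}-\alpha_{k-1}\Delta\xi^k).
\]

\begin{lemma}\label{lem:step}
For $k\ge1$, we have $z^k\in X\times Y$ and, for all $(x,y)\in X\times Y$,
\begin{equation}\label{eq:step}
f_k-f(x,y^k)\le-\innp{D_1^kz,x^k-x},\qquad f(x^k,y)-f_k\le-\innp{D_2^kz,y^k-y}.
\end{equation}
Consequently, $\innp{D^kz-D^lz,z^k-z^l}\le0$ for all $k,l\ge1$.
\end{lemma}

\begin{proof}
The optimality conditions of the proximal steps can be written as $-D_1^kz\in\partial g(x^k)+K^*y^k$ and $-D_2^kz\in\partial h(y^k)-Kx^k$. The subgradient inequalities are \eqref{eq:step}. For the last claim, add \eqref{eq:step} for index $k$ at the point $z^l$ and for index $l$ at the point $z^k$.
\end{proof}

\subsection{Auxiliary results}

To a sequence $e$ we attach the quantities
\begin{gather*}
N_k:=\frac{\norm{\xi^k}^2}{\tau_{k-1}}+\frac{\norm{\eta^k}^2}{\sigma_{k-1}},\qquad
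Q_k:=\frac{\norm{\Delta\xi^k}^2}{\tau_{k-1}}+\frac{\norm{\Delta\eta^{k+1}}^2}{\sigma_k},\\
G_k:=\innp{K\Delta\xi^k,\eta^k},\qquad E_k:=N_k+2G_k+\frac{\norm{\Delta\xi^k}^2}{\tau_{k-1}}.
\end{gather*}
Fix $\theta$ with $\sqrt{\tau\sigma}\norm K<\theta<1$. For large $k$, both $\tau_k\sigma_k\norm K^2$ and $\tau_{k-1}\sigma_k\norm K^2$ are at most $\theta^2$. In particular,
\begin{equation}\label{eq:equiv}
(1-\theta)\Big(N_k+\frac{\norm{\Delta\xi^k}^2}{\tau_{k-1}}\Big)\le E_k\le2\Big(N_k+\frac{\norm{\Delta\xi^k}^2}{\tau_{k-1}}\Big).
\end{equation}
Below, $(\varepsilon_k)$ denotes a nonnegative summable sequence that may change from line to line.

\begin{lemma}\label{lem:energy}
Let $e$ be an arbitrary sequence.
\begin{enumerate}
\item For large $k$,
\[
(1-\varepsilon_k)E_{k+1}+\frac{1-\theta}2Q_k\le\Big(1+\frac{|a|}k+\varepsilon_k\Big)E_k+2\innp{D^{k+1}e,e^{k+1}}.
\]
For constant parameters, this inequality and \eqref{eq:equiv} hold for all $k\ge1$, with $\varepsilon_k=0$.
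\item Suppose that $E_n+\sum_{k\le n}Q_k=o(n^\lambda)$ for some $\lambda\ge1$. Then $\sum_{k\le n}\innp{D_1^ke,\xi^k}$ and $\sum_{k\le n}\innp{D_2^ke,\eta^k}$ are both $o(n^\lambda)$.
\item If the hypothesis of \textup{(ii)} holds with $\lambda=1$, then
\[
\sum_{k\le n}D_1^ke=o(n^{(1+a)/2}),\qquad \sum_{k\le n}D_2^ke=o(n^{(1-a)/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the inner products gives
\begin{align}
2\innp{D_1^{k+1}e,\xi^{k+1}}&=\frac{\norm{\xi^{k+1}}^2-\norm{\xi^k}^2+\norm{\Delta\xi^{k+1}}^2}{\tau_k}+2\beta_k\innp{\Delta\eta^{k+1},K\xi^{k+1}},\label{eq:id1}\\
2\innp{D_2^{k+1}e,\eta^{k+1}}&=\frac{\norm{\eta^{k+1}}^2-\norm{\eta^k}^2+\norm{\Delta\eta^{k+1}}^2}{\sigma_k}+2G_{k+1}-2G_k\notag\\
&\qquad-2\innp{K\Delta\xi^k,\Delta\eta^{k+1}}+2(1-\alpha_{k-1})\innp{K\Delta\xi^k,\eta^{k+1}}.\label{eq:id2}
\end{align}
Put $\gamma_k:=\beta_k+|1-\alpha_{k-1}|$, so that $\sum_k\gamma_k^2<\infty$. For large $k$, the absolute values of the last terms of \eqref{eq:id1} and \eqref{eq:id2} add up to at most $2\gamma_k\sqrt{Q_kN_{k+1}}$. Also $2|\innp{K\Delta\xi^k,\Delta\eta^{k+1}}|\le\theta Q_k$. Assumption~\ref{ass} gives
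\begin{equation}\label{eq:ratio}
\Big|\frac{\tau_{k-1}}{\tau_k}-1\Big|\le\frac{|a|}k+\varepsilon_k,\qquad \Big|\frac{\sigma_{k-1}}{\sigma_k}-1\Big|\le\frac{|a|}k+\varepsilon_k .
\end{equation}

(i): Adding \eqref{eq:id1} and \eqref{eq:id2}, we obtain
\[
E_{k+1}+(1-\theta)Q_k\le E_k+\Big(\frac{|a|}k+\varepsilon_k\Big)N_k+2\gamma_k\sqrt{Q_kN_{k+1}}+2\innp{D^{k+1}e,e^{k+1}}.
\]
For constant parameters the two middle terms on the right are absent. In general, use $N_k\le E_k+2\sqrt{Q_kN_k}$ in the term $\frac{|a|}kN_k$. By Young's inequality,
\[
\frac2k\sqrt{Q_kN_k}+2\gamma_k\sqrt{Q_kN_{k+1}}\le\frac{1-\theta}2Q_k+\frac C{k^2}N_k+C\gamma_k^2N_{k+1}.
\]
Now apply \eqref{eq:equiv}.

(ii): Sum \eqref{eq:id1} and \eqref{eq:id2} separately over $k<n$. By summation by parts, \eqref{eq:equiv} and \eqref{eq:ratio}, each sum is bounded in absolute value by a constant times
\[
1+E_n+\sum_{k\le n}Q_k+\sum_{k\le n}\Big(\frac1k+\varepsilon_k+\gamma_{k-1}^2\Big)N_k=o(n^\lambda).
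\]

(iii): We have $\norm{\xi^k}/\tau_{k-1}=o(k^{(1+a)/2})$. Summation by parts and \eqref{eq:ratio} therefore give $\sum_{k<n}\Delta\xi^{k+1}/\tau_k=o(n^{(1+a)/2})$. Splitting the sum into dyadic blocks gives $\sum_{k<n}\sigma_kQ_k=o(n^{1+a})$. So the Cauchy--Schwarz inequality yields $\sum_{k<n}\beta_k\norm{\Delta\eta^{k+1}}=o(n^{(1+a)/2})$. This proves the first estimate.

The same two arguments, with $-a$ in place of $a$, bound the sums of $\Delta\eta^{k+1}/\sigma_k$ and of $(1-\alpha_{k-1})K\Delta\xi^k$. The remaining terms of $\sum_{k\le n}D_2^ke$ telescope to $K\Delta\xi^n+O(1)$, which is $o(n^{(1-a)/2})$ by \eqref{eq:equiv}.
\end{proof}

We now choose the curve that the iterates follow. By Fact~\ref{fact:asy}, there is $b\ge0$ such that $1+A+B$ has exact order $t^{2b}$ along $(T,S)=(t^{1-a},t^{1+a})$. Put
\begin{equation}\label{eq:curve}
\mu:=b+\frac{1-a}2,\qquad \nu:=b+\frac{1+a}2,\qquad T(t):=\frac{\tau t^{1-a}}{2\mu},\qquad S(t):=\frac{\sigma t^{1+a}}{2\nu}.
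\end{equation}
By Lemma~\ref{lem:V}(i), $1+A+B$ also has exact order $t^{2b}$ along this curve. Let $\zeta^k=(u^k,w^k)$ and $L_k$ be the values of $(u,w)$ and $L$ at $(T(k),S(k))$ for $k\ge1$, and let $\zeta^{-1}=\zeta^0=\zeta^1$. When $b=0$, we have simply $T(k)\sim\sum_{i<k}\tau_i$ and $S(k)\sim\sum_{i<k}\sigma_i$.

\begin{proposition}\label{prop:track}
For the sequence $e:=z-\zeta$,
\[
E_n+\sum_{k\le n}Q_k=o(n^{1+2b})\qquad\text{and}\qquad \sum_{k\le n}(f_k-L_k)=o(n^{1+2b}).
\]
\end{proposition}

\begin{proof}
Along the curve \eqref{eq:curve}, we have $u=O(t^\mu)$ and $w=O(t^\nu)$. By Fact~\ref{fact:asy}(ii), there are vectors $\bar u$ and $\bar w$ such that
\begin{equation}\label{eq:exp}
\begin{aligned}
u^k&=k^\mu(\bar u+o(1)),&\qquad \Delta u^k&=k^{\mu-1}(\mu\bar u+o(1)),\\
w^k&=k^\nu(\bar w+o(1)),& \Delta w^k&=k^{\nu-1}(\nu\bar w+o(1)).
\end{aligned}
\end{equation}
Put $r^k=(r_1^k,r_2^k):=\big(\frac{u^k}{2T(k)},\frac{w^k}{2S(k)}\big)$ and $\norm{(s_1,s_2)}_k^2:=\tau_{k-1}\norm{s_1}^2+\sigma_{k-1}\norm{s_2}^2$. By the choice of the constants in \eqref{eq:curve}, both $r_1^k$ and $\Delta u^k/\tau_{k-1}$ equal $k^{\mu-1+a}(\mu\bar u/\tau+o(1))$. Likewise, both $r_2^k$ and $\Delta w^k/\sigma_{k-1}$ equal $k^{\nu-1-a}(\nu\bar w/\sigma+o(1))$. Since $\alpha_k\to1$ and $\beta_k\to0$, we also have $\Delta u^{k+1}-\alpha_{k-1}\Delta u^k=o(k^{\mu-1})$ and $\beta_k\Delta w^{k+1}=o(k^{\nu-1})$. As $\mu+a/2=\nu-a/2=b+1/2$, it follows that
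\begin{equation}\label{eq:defect}
\norm{r^k}_k=O(k^{b-1/2}),\qquad \norm{r^k-D^k\zeta}_k=o(k^{b-1/2}).
\end{equation}

Write $e^k=(\xi^k,\eta^k)$. Combining \eqref{eq:step} at the point $\zeta^k$ with \eqref{eq:opt} at the point $z^k$ gives
\begin{equation}\label{eq:two}
f_k-L_k\le-\innp{D_1^kz,\xi^k}+\innp{r_2^k,\eta^k},\qquad L_k-f_k\le-\innp{D_2^kz,\eta^k}+\innp{r_1^k,\xi^k}.
\end{equation}
Add these inequalities and use $D^kz=D^ke+D^k\zeta$ to get
\begin{equation}\label{eq:mono}
\innp{D^ke,e^k}\le\innp{r^k-D^k\zeta,e^k}\le o(k^{b-1/2})\sqrt{N_k}.
\end{equation}
Fix $a'\in(|a|,1)$. Young's inequality and \eqref{eq:equiv} give $2\innp{D^{k+1}e,e^{k+1}}\le\frac{a'-|a|}kE_{k+1}+o(k^{2b})$. So Lemma~\ref{lem:energy}(i) yields, for large $k$,
\begin{equation}\label{eq:rec}
E_{k+1}+\frac{1-\theta}2Q_k\le\Big(1+\frac{a'}k+\varepsilon_k\Big)E_k+o(k^{2b}).
\end{equation}
Since $\prod_{k=i}^n(1+a'/k+\varepsilon_k)\le C(n/i)^{a'}$ and $a'<1$, we obtain
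\[
E_n\le Cn^{a'}\Big(1+\sum_{i\le n}o(i^{2b-a'})\Big)=o(n^{1+2b}).
\]
Summing \eqref{eq:rec} then gives $\sum_{k\le n}Q_k=o(n^{1+2b})$.

Finally, $N_k=o(k^{1+2b})$ and \eqref{eq:defect} turn \eqref{eq:two} into
\[
\innp{D_2^ke,\eta^k}-o(k^{2b})\le f_k-L_k\le-\innp{D_1^ke,\xi^k}+o(k^{2b}).
\]
Sum over $k\le n$ and apply Lemma~\ref{lem:energy}(ii).
\end{proof}

\section{Convergence results}\label{sec:conv}

The exponents $a_j$, the levels $c_j$ and the functions $\ell_j$ below are those of Propositions~\ref{prop:levels} and~\ref{prop:jump}. They depend only on $(g,h,K)$. The initial point is arbitrary.

\begin{theorem}\label{thm:main}
Let $g$ and $h$ be semialgebraic, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $a_j<a<a_{j+1}$, then $\bar f_n\to c_j$ in $[-\infty,+\infty]$. If moreover $c_j$ is finite, then $f(\hat x_n,\hat y_n)\to c_j$.
\item If $a=a_j$ is critical and $c_{j-1}$ and $c_j$ are finite, then
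\[
\bar f_n\to\ell_j(\rho)\in(c_{j-1},c_j),\qquad\text{where}\quad \rho=\frac{\sigma}{1+a}\Big(\frac{1-a}\tau\Big)^{\kappa(a)}.
\]
\item If $d^*$ and $p^*$ are finite, then $(\bar f_n)$ always converges. The limits obtained from all parameters satisfying Assumption~\ref{ass} form exactly the interval $[d^*,p^*]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We evaluate $V$, $A$, $B$ and $L$ along the curve \eqref{eq:curve}.

(i), \emph{finite level}: By Proposition~\ref{prop:levels}(i), each of $V(T,S)$, $V(2T,S)$ and $V(T,2S)$ tends to $c_j$. Lemma~\ref{lem:V}(iii) gives $A\to0$ and $B\to0$. Hence $b=0$ and $L_k\to c_j$, and Proposition~\ref{prop:track} gives $\bar f_n\to c_j$.

Here $\bar u=0$ and $\bar w=0$ in \eqref{eq:exp}. So $\zeta$ satisfies the hypothesis of Lemma~\ref{lem:energy}(ii) with $\lambda=1$. By Proposition~\ref{prop:track} and \eqref{eq:equiv}, so does $z=e+\zeta$. In particular, $\hat x_n=o(n^{(1-a)/2})$ and $\hat y_n=o(n^{(1+a)/2})$. Average \eqref{eq:step} over $k\le n$, use convexity and concavity, and apply Lemma~\ref{lem:energy}(ii) and (iii) to $z$. This gives, uniformly in $(x,y)\in X\times Y$,
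\begin{equation}\label{eq:regret}
\bar f_n-f(x,\hat y_n)\le o(1)\Big(1+\frac{\norm x}{n^{(1-a)/2}}\Big),\qquad
f(\hat x_n,y)-\bar f_n\le o(1)\Big(1+\frac{\norm y}{n^{(1+a)/2}}\Big).
\end{equation}
Taking $(x,y)=(\hat x_n,\hat y_n)$ shows that $f(\hat x_n,\hat y_n)-\bar f_n\to0$.

(i), \emph{infinite level}: By Fact~\ref{fact:asy}(i), $|V|$ grows like a positive power of $t$. On the other hand,
\[
t\frac{dV}{dt}=(1+a)B-(1-a)A,
\]
so $b=0$ would give $V=O(\log t)$. Thus $b>0$. The functions $t^{-2b}A$, $t^{-2b}B$ and $t^{-2b}V$ have finite limits $\bar A$, $\bar B$ and $\bar V$, which satisfy
\[
\bar A,\bar B\ge0,\qquad \bar A+\bar B>0,\qquad 2b\bar V=(1+a)\bar B-(1-a)\bar A .
\]
Put $\bar L:=\bar V-\bar A+\bar B$. Proposition~\ref{prop:track} gives $n^{-2b}\bar f_n\to\bar L/(1+2b)$. It remains to find the sign of $\bar L$.

Suppose that $c_j=+\infty$. Then $\bar V\ge0$, which forces $\bar B>0$. For every $c\ge1$ we also have $V(cT,S)\to+\infty$, so Lemma~\ref{lem:V}(iii) gives $\bar V\ge(1-1/c)\bar A$. Hence $\bar V\ge\bar A$ and $\bar L\ge\bar B>0$. If $c_j=-\infty$, then $\bar V\le0$ forces $\bar A>0$. The second inequality of Lemma~\ref{lem:V}(iii) gives $\bar V+\bar B\le0$, so $\bar L\le-\bar A<0$.

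(ii): Proposition~\ref{prop:jump} gives $b=0$. Then \eqref{eq:curve} is the curve $S=\rho T^{\kappa(a)}$ with the stated $\rho$, so $L_k\to\ell_j(\rho)$. Apply Proposition~\ref{prop:track}.

(iii): All levels are finite, so (i) and (ii) cover every $a$. With $\tau\sigma$ fixed, $\rho$ takes every positive value as $\sigma/\tau$ varies, and $\ell_j$ maps onto $(c_{j-1},c_j)$.
\end{proof}

For constant parameters, averaging is unnecessary.

\begin{theorem}\label{thm:last}
Let $g$ and $h$ be semialgebraic, and let $d^*$ and $p^*$ be finite. Suppose that the parameters are constant with $\tau\sigma\norm K^2<1$, and put $\rho:=\sigma/\tau$.
\begin{enumerate}
\item The sequence $z^k/\sqrt k$ converges to a point $(\bar u,\bar w)$ that does not depend on $z^0$, and
\[
\norm{\bar u}^2/\tau=\norm{\bar w}^2/\sigma=4\rho\,\partial_\rho v(0,\rho).
\]
\item The values converge:
\[
f(x^k,y^k)\to v(0,\rho)=\lim_{t\to\infty}\ \min_{x\in X}\max_{y\in Y}\Big(f(x,y)+\frac{\norm x^2}{\tau t}-\frac{\norm y^2}{\sigma t}\Big).
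\]
\end{enumerate}
The function $v(0,\cdot)$ is strictly increasing if $0$ is a critical exponent, and constant otherwise.
\end{theorem}

\begin{proof}
The last sentence follows from Propositions~\ref{prop:levels} and~\ref{prop:jump}. In both cases, the proof of Theorem~\ref{thm:main} shows that $b=0$ and that $A$ and $B$ tend to $\rho\,\partial_\rho v(0,\rho)$ along $(T,S)=(\tau t,\sigma t)$. Since $\kappa(0)=1$, it also shows that
\begin{equation}\label{eq:ces}
\bar f_n\to v(0,\rho).
\end{equation}

(i): Because $a=0$, the terms $o(1)$ in \eqref{eq:exp} are $O(k^{-\delta})$ for some $\delta\in(0,1/2)$. So the factor $o(k^{-1/2})$ in \eqref{eq:mono} is $O(k^{-1/2-\delta})$. For $e=z-\zeta$, Lemma~\ref{lem:energy}(i) becomes
\[
E_{k+1}+\tfrac{1-\theta}2Q_k\le E_k+Ck^{-1/2-\delta}\sqrt{E_{k+1}}.
\]
Thus $\sqrt{E_{k+1}}\le\sqrt{E_k}+Ck^{-1/2-\delta}$. It follows that $E_n$, and then $\sum_{k\le n}Q_k$, is $O(n^{1-2\delta})$. With \eqref{eq:exp}, this gives
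\begin{equation}\label{eq:rate}
\norm{z^k-\sqrt k\,(\bar u,\bar w)}\le C(k+1)^{1/2-\delta},\qquad \sum_{k\le n}\norm{\Delta z^k}^2\le Cn^{1-2\delta}.
\end{equation}
The limits of $A$ and $B$ give the norms of $\bar u$ and $\bar w$.

(ii): \emph{Step 1: displacements.} For $m\ge1$, apply Lemma~\ref{lem:energy}(i) to the sequence $(z^{k+m}-z^k)_k$. With constant parameters, $D$ commutes with shifts. So Lemma~\ref{lem:step} shows that the energy $E_k$ of this sequence is nonincreasing. By \eqref{eq:equiv},
\begin{equation}\label{eq:shift}
\norm{z^{k+m}-z^k}^2\le C\big(\norm{z^{n+m}-z^n}^2+\norm{z^{n+m-1}-z^{n-1}}^2\big)\qquad(1\le n\le k).
\end{equation}
Take $m=1$, average over $n\le k$ and use \eqref{eq:rate}. This gives $\norm{\Delta z^k}\le Ck^{-\delta}$.

For $m\le k$, take $n:=\min\{k,\lceil m^{1+\delta}\rceil\}\ge m$. By \eqref{eq:rate}, the right-hand side of \eqref{eq:shift} is at most $C(n^{1-2\delta}+m^2/n)\le C(m^{1-\delta}+m^2/k)$. Therefore
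\begin{equation}\label{eq:disp}
R_m:=\max_{0\le i\le m}\norm{z^{k+i}-z^k}^2\le C\min\big\{m^2k^{-2\delta},\ m^{1-\delta}+m^2/k\big\}\qquad(1\le m\le k).
\end{equation}

\emph{Step 2: nested windows.} Fix $k$ and put $F_m:=\frac1m\sum_{i=k+1}^{k+m}f_i$. Let $(x,y)\in X\times Y$. Sum \eqref{eq:step}, using \eqref{eq:id1} and \eqref{eq:id2} for the sequence $(z^i-(x,y))_i$ and the bound on $\Delta z^i$. We get
\begin{align*}
\sum_{i=k+1}^{k+m}\big(f_i-f(x,y^i)\big)&\le\frac{\norm{x^k-x}^2}{2\tau},\\
\sum_{l=k+1}^{k+m'}\big(f(x^l,y)-f_l\big)&\le\frac{\norm{y^k-y}^2}{2\sigma}+Ck^{-\delta}\big(\norm{y^k-y}+\norm{y^{k+m'}-y}\big)+Cm'k^{-2\delta}.
\end{align*}
Let $m,m'\in\{M,2M\}$ with $2M\le k$. Average the identity
\[
f_i-f_l=\big(f_i-f(x^l,y^i)\big)+\big(f(x^l,y^i)-f_l\big)
\]
over $k<i\le k+m$ and $k<l\le k+m'$. Use the first bound with $x=x^l$ and the second with $y=y^i$. Since $\sqrt{R_{2M}}\le CMk^{-\delta}$, we obtain
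\begin{equation}\label{eq:window}
|F_M-F_{2M}|\le C\big(R_{2M}/M+k^{-2\delta}\big).
\end{equation}

\emph{Step 3: summation over scales.} Fix $\epsilon\in(0,1)$, and let $M_k$ be the power of two in $(\epsilon k/2,\epsilon k]$. Sum \eqref{eq:window} over the powers of two $M<M_k$. Use the first bound in \eqref{eq:disp} when $M\le k^\delta$, and the second otherwise. This gives
\[
|f_{k+1}-F_{M_k}|\le C\big(k^{-\delta}+k^{-\delta^2}+\epsilon+k^{-2\delta}\log k\big),
\]
with $C$ independent of $\epsilon$. By \eqref{eq:ces} and $M_k>\epsilon k/2$, we have $F_{M_k}\to v(0,\rho)$. Let $k\to\infty$ and then $\epsilon\to0$.
\end{proof}

The top level gives a way to solve the primal problem despite the gap.

\begin{theorem}\label{thm:close}
Let $g$ and $h$ be semialgebraic, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $a>a_J$, then $\bar f_n\to p^*$ in $[-\infty,+\infty]$. If moreover $p^*$ is finite, then $f(\hat x_n,\hat y_n)\to p^*$, and every cluster point of $(\hat x_n)$ is a primal solution.
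\item Suppose that a primal solution exists. Then there are $q\ge0$ and points $w_t\in Y$, for $t\ge1$, such that
\begin{equation}\label{eq:mult}
\norm{w_t}\le Ct^q\qquad\text{and}\qquad(\forall x\in X)\quad f(x,w_t)\ge p^*-\frac{1+\norm x^2}t .
\end{equation}
For any such $q$, if $a>q/(q+1)$, then $a>a_J$ and $(\hat x_n)$ converges to a primal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The limits are given by Theorem~\ref{thm:main}(i). By \eqref{eq:regret}, $\limsup_nf(\hat x_n,y)\le p^*$ for each $y\in Y$. Since $g$ is lower semicontinuous, every cluster point $x$ lies in $X$ and satisfies $\sup_{y\in Y}f(x,y)\le p^*$.

(ii): The duality formula in the proof of Lemma~\ref{lem:V}(iv) gives $\sup_y\inf_x(f(x,y)+\norm x^2/t)\ge p^*$. So for each $t\ge1$, some $w_t\in Y$ satisfies the second condition in \eqref{eq:mult}. The infimum of the norms of such points is a finite, nondecreasing, semialgebraic function of $t$. It therefore grows at most polynomially, which proves \eqref{eq:mult}.

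Let $a>q/(q+1)$, so that $\kappa(a)>2q+1$. Testing with $y=w_{4T}$ gives
\[
V(T,S)\ge p^*-\frac1{4T}-\frac{CT^{2q}}S\qquad(T\ge1).
\]
Hence $v(a,\rho)\ge p^*$ for all $\rho$. By Proposition~\ref{prop:levels} and the monotonicity of $v$, this forces $a>a_J$.

Choose $\lambda>1-a$ with $q\lambda<a$. For $2^j\le k<2^{j+1}$, put $\omega^k:=w_t$ with $t=2^{j\lambda}$. Then
\begin{equation}\label{eq:sum}
\sum_kk^{-a}\big(k^{-\lambda}+\norm{\Delta\omega^{k+1}}\big)<\infty .
\end{equation}
Let $x^*$ be a primal solution. Consider $e^k:=(x^k-x^*,y^k-\omega^k)$ and put $\tilde E_k:=k^{-a}E_k$. By \eqref{eq:equiv}, $\norm{x^k}^2\le C(1+\tilde E_k)$ for large $k$. So \eqref{eq:step} and \eqref{eq:mult} give
\[
\innp{D^kz,e^k}\le f(x^*,y^k)-f(x^k,\omega^k)\le Ck^{-\lambda}(1+\tilde E_k).
\]
Moreover, $D^kz-D^ke=(\beta_{k-1}K^*\Delta\omega^k,\Delta\omega^k/\sigma_{k-1})$, and hence
\[
|\innp{D^kz-D^ke,e^k}|\le C\norm{\Delta\omega^k}\sqrt{N_k/\sigma_{k-1}}\le C\norm{\Delta\omega^k}(1+\tilde E_k).
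\]
Multiply the inequality of Lemma~\ref{lem:energy}(i) by $(k+1)^{-a}$. Since $a>0$, we have $(1+|a|/k)(k/(k+1))^a=1+O(k^{-2})$. In view of \eqref{eq:sum}, we obtain
\[
(1-\varepsilon_k)\tilde E_{k+1}\le(1+\varepsilon_k)\tilde E_k+\varepsilon_k .
\]
Thus $(\tilde E_k)$ converges, and $(x^k)$ is bounded.

We finish with the ergodic form of Opial's argument \cite{Passty}. Let $x^*$ and $x^{**}$ be cluster points of $(\hat x_n)$. Both are primal solutions by (i). Their sequences $\tilde E_k$ differ by
\[
\frac{\norm{x^k-x^*}^2-\norm{x^k-x^{**}}^2}{k^a\tau_{k-1}} .
\]
Hence $\innp{x^k,x^*-x^{**}}$ converges, and so does $\innp{\hat x_n,x^*-x^{**}}$. Passing to the limit along the two subsequences gives $\norm{x^*-x^{**}}^2=0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Semidefinite programs}

Let $\mathcal H_1$ be the space of symmetric $r\times r$ matrices and let $\mathcal H_2=\R^m$. The program
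\begin{equation}\label{eq:sdp}
\text{minimize }\innp{\mathsf c,x}\quad\text{subject to}\quad Kx=\mathsf b,\quad x\succeq0
\end{equation}
is the primal problem for $g=\innp{\mathsf c,\cdot}+\iota_{\{x\succeq0\}}$ and $h=\innp{\mathsf b,\cdot}$. An iteration of \eqref{eq:alg} needs one projection onto the semidefinite cone and one product with each of $K$ and $K^*$.

\begin{fact}[Sturm \cite{Sturm}]\label{fact:sturm}
Suppose that the feasible set $\mathcal F$ of \eqref{eq:sdp} is nonempty, and let $s\le r-1$ be its singularity degree. On every bounded set of positive semidefinite matrices, $\operatorname{dist}(x,\mathcal F)\le C\norm{Kx-\mathsf b}^{2^{-s}}$.
\end{fact}

\begin{corollary}\label{cor:sdp}
Apply \eqref{eq:alg} to \eqref{eq:sdp} under Assumption~\ref{ass}.
\begin{enumerate}
\item There is $\bar a<1$, depending only on $r$ and $m$, such that for $a>\bar a$ the means $\bar f_n$ converge to the optimal value of \eqref{eq:sdp}. This value is $+\infty$ for an infeasible program and $-\infty$ for an unbounded one.
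\item If \eqref{eq:sdp} has an optimal solution and $a>1-2^{-s}$, then $\hat x_n$ converges to an optimal solution, and $f(\hat x_n,\hat y_n)$ converges to the optimal value.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): The programs of a given size form a semialgebraic family. Combine Proposition~\ref{prop:levels}(iii) and Theorem~\ref{thm:close}(i).

(ii): Let $x^*$ be optimal and put $\gamma:=2^{-s}$. Given $x\succeq0$, let $R:=\max\{1,\norm{x-x^*}\}$ and $x':=x^*+(x-x^*)/R\succeq0$. Fact~\ref{fact:sturm}, applied to $x'$, gives
\[
\innp{\mathsf c,x}-p^*=R\big(\innp{\mathsf c,x'}-p^*\big)\ge-CR^{1-\gamma}\norm{Kx-\mathsf b}^\gamma .
\]
Put $q:=1/\gamma-1$. Since $R\le C(1+\norm x^2)$, Young's inequality yields, for all $t\ge1$ and $x\succeq0$,
\[
\innp{\mathsf c,x}+Ct^q\norm{Kx-\mathsf b}+\frac{1+\norm x^2}t\ge p^* .
\]
The first two terms equal the maximum of $f(x,w)$ over $\norm w\le Ct^q$. The minimax theorem on this compact ball gives \eqref{eq:mult}. As $q/(q+1)=1-\gamma$, Theorem~\ref{thm:close} applies.
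\end{proof}

\subsection{An explicit duality gap}

\begin{example}\label{ex}
Let $\kappa>0$ be rational. On $\R^3\times\R$, take $Kx=x_3$, $h=0$ and $g(x)=-x_1+\iota_F(x)$, where
\[
F:=\{x\in[0,1]\times[0,\infty)^2:\ x_1^{1+\kappa}\le x_2^\kappa x_3\}.
\]
The constraint $x_3=0$ forces $x_1=0$, so $p^*=0$. Letting $x_2\to\infty$ shows that $d^*=-1$. Maximize $f_{T,S}$ over $y$, and then minimize over $x_2$ and $x_3$ by the weighted arithmetic-geometric mean inequality. This gives
\[
V(T,S)=\min_{0\le x_1\le1}\Big\{-x_1+\Big[\frac1{4T}+\gamma_\kappa\Big(\frac{S+1/(4T)}{T^\kappa}\Big)^{1/(1+\kappa)}\Big]x_1^2\Big\},
\]
where $\gamma_\kappa>0$ depends only on $\kappa$, and $\gamma_1=1$. Thus the only critical exponent is $(\kappa-1)/(\kappa+1)$.

For $\kappa=1$, the set $F$ is described by a $2\times2$ semidefinite constraint and bounds on $x_1$. By Theorem~\ref{thm:last}, the Chambolle--Pock algorithm with $\tau\sigma<1$ satisfies
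\[
f(x^k,y^k)\to
\begin{cases}
-1+\sqrt{\sigma/\tau},&\sigma/\tau\le1/4,\\[2pt]
-\frac14\sqrt{\tau/\sigma},&\sigma/\tau\ge1/4.
\end{cases}
\]
Equal step sizes give $-1/4$, which is neither the primal nor the dual value. By Theorem~\ref{thm:main}(ii), the same formula gives $\lim\bar f_n$ for all the parameters of \cite[Theorem~4.1]{Ouyang}. Every $a>0$ gives the limit $p^*$, and every $a<0$ gives $d^*$.

The function $V$ is additive over direct sums of problems. By summing such examples with scaled objectives, one can therefore prescribe any finite set of rational critical exponents in $(-1,1)$ and any positive finite jumps.
\end{example}

\subsection{Problems that are not semialgebraic}\label{sec:wild}

Some restriction on $g$ and $h$ is necessary in Theorem~\ref{thm:close}.

\begin{proposition}
Fix arbitrary parameter sequences in \eqref{eq:alg} and an initial point in $\R^3\times\R$. Let $Kx=x_3$ and $h=0$. There is a proper, convex, lower semicontinuous $g$ such that $d^*$ is finite and a primal solution exists, but $\bar f_n$ does not converge to $p^*$. The same holds with $f(\hat x_n,\hat y_n)$ or $f_n$ in place of $\bar f_n$.
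\end{proposition}

\begin{proof}
For a sequence $\omega=(\omega_i)_{i\ge1}$ in $\{0,1\}$, let $g(x)=-x_1+\iota_{F_\omega}(x)$, where
\[
F_\omega:=\Big\{x:\ 0\le x_1\le1,\ x_2\ge0,\ x_3\ge\sum_{i\ge1}\omega_i2^{-i}\max\{x_1-x_2/i,0\}\Big\}.
\]
Then $d^*=-1$ and a primal solution exists. We have $p^*=-1$ if only finitely many $\omega_i$ equal $1$, and $p^*=0$ otherwise. Both cases are dense in the compact metric space of all $\omega$, so $p^*$ is nowhere continuous in $\omega$.

The set $F_\omega$ depends continuously on $\omega$ in the Hausdorff distance, and $\Prox_{\tau_kg}(x)$ is the projection of $x+(\tau_k,0,0)$ onto $F_\omega$. So every iterate is continuous in $\omega$. Since $f(x,y)=-x_1+x_3y$ on $F_\omega\times\R$, so are $\bar f_n$, $f(\hat x_n,\hat y_n)$ and $f_n$. By Baire's theorem, a pointwise limit of continuous real functions on a complete metric space has a point of continuity. None of the three sequences can therefore converge to $p^*$ for every $\omega$.
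\end{proof}

\section{Conclusion}\label{sec:end}

For semialgebraic problems of the form \eqref{eq:f}, the step sizes decide which point of the duality gap the method computes. Under Assumption~\ref{ass}, shrinking the primal step and enlarging the dual step at a sufficiently high power rate yields the primal value, and a primal solution if one exists. Constant parameters can fail to do so, however they are tuned.

Several questions remain open. We proved convergence of the last-iterate values only for constant parameters and finite $d^*$ and $p^*$. We did not treat critical exponents next to an infinite level, or couplings that are not bilinear. The results are also asymptotic: we give no complexity bound, and convergence may be very slow when the singularity degree is large.

\end{document}
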